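\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{The cost of imbalance in distributed algorithms for convex inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed subgradient flow of Lu, Jing and Wang solves a system of convex inequalities when the system is feasible and the time-varying graph is balanced. This note analyzes the same flow with neither hypothesis, in terms of a number $\kappa\ge1$ that measures the imbalance. In dimension $m$, the violation at every agent's state is asymptotically within a constant factor of the least possible violation. The factor depends only on $\kappa$ and $m$, equals one when $\kappa=1$, and cannot be smaller than $\kappa^m$. For feasible systems and $\kappa>1$, the violation decays as $B(t)^{-1/\kappa}$ uniformly in the dimension, where $B(t)$ is the accumulated gain. The exponent $1/\kappa$ is optimal. No Slater condition or error bound is assumed.
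\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems; Convex inequalities; Unbalanced graphs; Convergence rate.
\end{IEEEkeywords}

\section{Introduction}

Many coordination tasks for multi-agent systems (MASs) ask the agents to agree on a point that satisfies their private constraints. The usual approach combines a consensus term with a local correction \cite{NOP}. For projections and related maps with a common fixed point, convergence over unbalanced switching graphs is known in continuous time \cite{SJH,PC} and in discrete time \cite{FM,PCC,LF}. Geometric rates are available when the constraint sets intersect regularly \cite{NL}.

For convex inequalities, Lu, Jing and Wang \cite{LJW} used a subgradient of the local violation as the correction. Their Theorem~1 gives convergence to a common feasible point. It assumes a balanced graph with a strongly connected $\delta$-graph, a feasible system, bounded subgradients, and a common non-increasing gain that is square integrable but not integrable. Their Remark~1 adds that the total violation is minimized when the system is infeasible. The sequel \cite{LJW2} uses a constant gain, but its time-varying graphs are still balanced. In discrete time, step sizes that are not square summable are treated in \cite{WR}.

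Without balance, the flow descends a weighted sum of the violations, and the weights move with the graph. The total violation is then no longer a Lyapunov function. One can restore exact optimality by changing the algorithm and exchanging additional variables \cite{NO,XYTSW,LSY}. For the unchanged flow, the works above leave two questions open. How fast does the violation at the agents' states decay, if the constraints have no regularity? And if the system is slightly infeasible, do the states remain nearly feasible?

In this note we answer both questions. Let $F$ be the mean violation, $F^*$ its infimum, $B(t)$ the accumulated gain, and $\kappa$ a bound on the ratio between the influences of two agents. We prove that $\limsup_{t\to\infty}F(x_i(t))\le\Gamma F^*$, where the best constant satisfies
\[
\kappa^m\le\Gamma\le\kappa\big(\kappa(9\kappa)^{\kappa-1}\big)^{4m+1}.
\]
For feasible systems and $\kappa>1$, we prove a dimension-free bound of order $B(t)^{-1/\kappa}$. No larger exponent is possible, even for the gain proposed in \cite{LJW}. Theorem~1 of \cite{LJW} follows as a special case. Mere convergence for feasible systems on unbalanced graphs is to be expected from \cite{SJH,PC}. The contribution here is the two quantitative bounds and their sharpness, which to our knowledge are new.

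The proofs adapt ideas from the last-iterate analysis of centralized methods. Comparing a trajectory with its own past is the technique of Shamir and Zhang \cite{SZ}. Lemma~\ref{lem:free} is a continuous-time, multiplicative form of the moving reference point of Zamani and Glineur \cite{ZG}, with the Moreau envelope used as a potential as in \cite{DD}. A related power-law loss occurs for smooth stochastic gradient descent \cite{ASSK}. Lemma~\ref{lem:dim} was prompted by the theorem of \cite{BCCP} that the last-iterate logarithm disappears in fixed dimension. Lower bounds that spend one dimension per step appear in \cite{HLR}.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} states and proves the upper bounds, and Section~\ref{sec:sharp} proves the lower bounds. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes.

\textbf{Notation:} $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $\partial$ is the convex subdifferential. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The vector of ones is $\mathbf 1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

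\section{Problem formulation}\label{sec:form}

\subsection{Basic graph theory}

There are $n$ agents. Agent $i$ gives agent $j\ne i$ a locally integrable weight $a_{ij}(t)\ge0$, and $a_{ii}=0$. Let $A(t)=(a_{ij}(t))$ and $L(t)=\operatorname{diag}(A(t)\mathbf 1)-A(t)$. The graph is \emph{balanced} if $\mathbf 1^TL(t)=0$ for all $t$. As in \cite{LJW}, given $\delta,T>0$, the \emph{$\delta$-graph} consists of the edges $(j,i)$ with $\int_t^{t+T}a_{ij}\ge\delta$ for every $t\ge0$.

\begin{assumption}\label{as:graph}
For some $\delta,T>0$ the $\delta$-graph is strongly connected. Either the weights are bounded or the graph is balanced.
\end{assumption}

The second alternative is included only to cover every graph allowed in \cite{LJW}. Let $\Phi(t,s)$ be the transition matrix of $\dot y=-L(t)y$, which is row stochastic. By Lemma~\ref{lem:mix} below, its rows converge as $t\to\infty$ to a common probability vector $\pi(s)$. This is the absolute probability vector of the graph; see \cite{NL} for its use in discrete time. For a balanced graph, $\pi=\mathbf 1/n$.

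\subsection{Convex inequalities}

Agent $i$ knows a convex function $g_i:\R^m\to\R$. The system to be solved is $g_i(x)\le0$, $i=1,\dots,n$. Define
\[
F(x)=\frac1n\sum_{i=1}^ng_i^+(x),\qquad F^*=\inf_xF(x),\qquad X=\{x:F(x)=0\}.
\]
The solution set $X$ may be empty, and the infimum need not be attained.

\begin{assumption}\label{as:lip}
Every subgradient of every $g_i^+$ has norm at most $K$.
\end{assumption}

\subsection{Multi-agent systems for searching feasible solutions}

We consider the flow of \cite{LJW}, allowing each agent its own gain:
\begin{equation}\label{eq:flow}
\dot x_i=\sum_{j=1}^na_{ij}(t)(x_j-x_i)-b_i(t)\xi_i(t),\qquad \xi_i(t)\in\partial g_i^+(x_i(t)).
\end{equation}
Solutions are locally absolutely continuous and satisfy \eqref{eq:flow} almost everywhere. They exist globally by the standard theory of differential inclusions with compact convex values.

\begin{assumption}\label{as:gain}
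The gains $b_i$ are measurable, positive and bounded, with $b_i(t)\to0$ and $\int_0^\infty b_i=\infty$. The ratios $b_i/b_j$ are bounded.
\end{assumption}

\begin{definition}
MAS \eqref{eq:flow} has \emph{imbalance at most $\kappa$} if
\[
\pi_i(t)b_i(t)\le\kappa\,\pi_j(t)b_j(t)\qquad\text{for all }i,j,t.
\]
\end{definition}

By Lemma~\ref{lem:mix}, some finite $\kappa$ always has this property. The setting of \cite{LJW} has $\kappa=1$. We measure the accumulated gain and the disagreement by
\[
B(s,t)=\int_s^t\sum_i\pi_i(r)b_i(r)\,dr,\qquad D(s)=\sup_{t\ge s}\max_{i,j}\|x_i(t)-x_j(t)\|,
\]
and write $B(t)=B(0,t)$. For a common gain $b$, we have $B(s,t)=\int_s^tb$.

\section{Main result}\label{sec:main}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:graph}--\ref{as:gain} hold, let the imbalance be at most $\kappa$, and put $\Lambda=\kappa(9\kappa)^{\kappa-1}$. Every solution of \eqref{eq:flow} has the following properties.
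\begin{enumerate}
\item[(i)] $D(s)\to0$. If $X\ne\emptyset$, all states converge to one point of $X$.
\item[(ii)] Whether or not $X$ is empty, every agent satisfies
\begin{equation}\label{eq:ratio}
\limsup_{t\to\infty}F(x_i(t))\le\kappa\Lambda^{4m+1}F^*.
\end{equation}
\item[(iii)] Suppose $\kappa>1$. Let $0\le s<t$, $z\in\R^m$ and $R>0$ be such that all states stay within distance $R$ of $z$ during $[s,t]$. Put
\[
\varepsilon=F(z)+\frac{R^2}{B(s,t)}+\frac{KD(s)}{\kappa-1}.
\]
Then every agent satisfies
\begin{equation}\label{eq:main}
F(x_i(t))\le8\kappa^2\varepsilon\,\min\Big\{\Lambda^{4m+1},\ \Big(1+\frac{KR}{\varepsilon}\Big)^{1-1/\kappa}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first is standard.

\begin{lemma}\label{lem:mix}
Under Assumption \ref{as:graph}, there are $H>0$, $\gamma\in(0,1)$ and probability vectors $\pi(s)$ such that
\begin{equation}\label{eq:mix}
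\sum_j\big|[\Phi(t,s)]_{ij}-\pi_j(s)\big|\le H\gamma^{t-s}\qquad\text{for all }i\text{ and }t\ge s\ge0.
\end{equation}
Moreover, $\inf_{i,t}\pi_i(t)>0$ and $\dot\pi^T=\pi^TL$.
\end{lemma}

\begin{IEEEproof}
For a balanced graph with a strongly connected $\delta$-graph, \cite[Lemma~3]{LJW} states that every entry of $\Phi(t,s)$ tends to $1/n$ exponentially in $t-s$, uniformly in $s$. This gives the claim with $\pi=\mathbf 1/n$.

Otherwise, let $\bar a$ bound the row sums of $A$. Since $\bar aI-L\ge A\ge0$ entrywise,
\[
\Phi(t,s)\ge e^{-\bar a(t-s)}\Big(I+\int_s^tA\Big).
\]
By strong connectivity, all entries of $\Phi(s+nT,s)$ are at least some $c>0$ independent of $s$. Left multiplication by such a matrix contracts the $\ell^1$ diameter of the set of rows by the factor $1-nc$. The convex hull of the rows of $\Phi(t,s)$ also shrinks as $t$ grows. This proves \eqref{eq:mix}. Passing to the limit in the semigroup identity gives $\pi(s)^T=\pi(t)^T\Phi(t,s)$. Hence $\pi_j(s)\ge c$ and $\dot\pi^T=\pi^TL$.
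\end{IEEEproof}

The other two lemmas concern the following class of curves.

\begin{definition}
Let $\kappa>1$ and let $G:\R^m\to[0,\infty)$ be convex. A Lipschitz curve $y:[0,\cT]\to\R^m$ is a \emph{$\kappa$-descent curve} of $G$ if, for almost every $\tau$,
\begin{equation}\label{eq:desc}
\ip{y'(\tau)}{y(\tau)-z}\le\kappa G(z)-G(y(\tau))\qquad\text{for all }z\in\R^m.
\end{equation}
\end{definition}

The function $G$ can increase along such a curve. We bound the increase first without reference to $m$.

\begin{lemma}\label{lem:free}
Let $y$ be a $\kappa$-descent curve of a $K$-Lipschitz function $G$. For $\sigma>0$, put $\theta_0=\sigma+(\kappa+1)\cT$. Then, for every $z$,
\[
G(y(\cT))\le\Big(\frac{\theta_0}{\sigma}\Big)^{\frac{\kappa-1}{\kappa+1}}\Big(G(z)+\frac{\|y(0)-z\|^2}{2\theta_0}\Big)+\frac{K^2\sigma}2.
\]
\end{lemma}

\begin{IEEEproof}
Let $E(x,\theta)=\min_z\{G(z)+\|x-z\|^2/(2\theta)\}$ be the Moreau envelope, and let $p$ be the minimizer. The function $E$ is continuously differentiable, with
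\[
\nabla_xE=\frac{x-p}{\theta}\in\partial G(p),\qquad \partial_\theta E=-\frac{\|x-p\|^2}{2\theta^2}.
\]
In particular, $G(x)\ge G(p)+\|x-p\|^2/\theta$. Take $x=y(\tau)$ and $\theta=\sigma+(\kappa+1)(\cT-\tau)$. Applying \eqref{eq:desc} with $z=p$ gives
\[
\frac{dE}{d\tau}\le\frac{\kappa G(p)-G(y)}{\theta}+\frac{(\kappa+1)\|y-p\|^2}{2\theta^2}\le\frac{\kappa-1}{\theta}\,E.
\]
Therefore $\theta^{(\kappa-1)/(\kappa+1)}E$ is non-increasing in $\tau$. Finally, $G(x)\le E(x,\sigma)+K^2\sigma/2$ because $G$ is $K$-Lipschitz.
\end{IEEEproof}

In fixed dimension, the increase is limited to a constant factor.

\begin{lemma}\label{lem:dim}
Every $\kappa$-descent curve in $\R^m$ satisfies
\[
G(y(\cT))\le\Lambda^{4m+1}\min_{0\le\tau\le\cT}G(y(\tau)).
\]
\end{lemma}

\begin{IEEEproof}
Adding a positive constant to $G$ preserves \eqref{eq:desc}, so it suffices to treat $G>0$. After restricting and translating the curve, we may assume that the minimum is attained at $\tau=0$ and that $y(\cT)=0$. Put $J(\tau)=\int_\tau^{\cT}G(y)$. Integrating \eqref{eq:desc} gives
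\begin{equation}\label{eq:int}
\ip{y(\tau)}{z}-\tfrac12\|y(\tau)\|^2\le\kappa G(z)(\cT-\tau)-J(\tau).
\end{equation}
The choice $z=y(\tau)$ yields
\begin{equation}\label{eq:self}
\tfrac12\|y(\tau)\|^2+J(\tau)\le\kappa G(y(\tau))(\cT-\tau).
\end{equation}
Since $J'=-G(y)$, it follows that $J(\tau)^\kappa/(\cT-\tau)$ is non-increasing.

Suppose the lemma is false. For $j=0,\dots,4m+1$, let $\tau_j<\cT$ be the last time at which $G(y)$ equals $\alpha_j=\Lambda^jG(y(0))$. Write $y_j=y(\tau_j)$, $s_j=\cT-\tau_j$ and $J_j=J(\tau_j)$. We have $G(y)\ge\alpha_j$ after $\tau_j$, so \eqref{eq:self} gives
\begin{equation}\label{eq:levels}
\alpha_js_j\le J_j\le\kappa\alpha_js_j,\qquad\|y_j\|^2\le2(\kappa-1)J_j.
\end{equation}
Consequently,
\[
\alpha_{j+1}J_{j+1}^{\kappa-1}\le\frac{J_{j+1}^\kappa}{s_{j+1}}\le\frac{J_j^\kappa}{s_j}\le\kappa\alpha_jJ_j^{\kappa-1}.
\]
By the definition of $\Lambda$, this means $J_{j+1}\le J_j/(9\kappa)$.

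For $j<l$, apply \eqref{eq:int} with $\tau=\tau_l$ and $z=y_j$. Since $\kappa/\Lambda\le e^{-(\kappa-1)}\le1/\kappa$, we obtain
\begin{equation}\label{eq:angle}
\ip{y_j}{y_l}\le\tfrac12\|y_l\|^2-(1-1/\kappa)J_l.
\end{equation}
Call $l$ \emph{short} if the right side is negative, and \emph{long} otherwise. The vectors with short indices have pairwise negative inner products. Hence there are at most $m+1$ short indices.

A long index $j$ has $\|y_j\|^2\ge2(1-1/\kappa)J_j>0$. If $j<l$ are both long, then \eqref{eq:levels} gives $\|y_l\|^2/\|y_j\|^2\le\kappa J_l/J_j\le9^{-(l-j)}$. By \eqref{eq:angle},
\[
\frac{\ip{y_j}{y_l}}{\|y_j\|\,\|y_l\|}\le\frac12\,3^{-(l-j)}.
\]
Write the Gram matrix of the normalized long vectors as $U=I+U_+-U_-$, where $U_\pm$ collect the positive and negative parts of the off-diagonal entries. The row sums of $U_+$ are at most $1/2$, so its spectral norm is at most $1/2$. Since $U$ is positive semidefinite, the largest eigenvalue of $U_-$ is at most $3/2$. This eigenvalue equals the spectral norm of $U_-$, because $U_-$ is symmetric with nonnegative entries. Thus all eigenvalues of $U$ are at most $3$. As $U$ has rank at most $m$, the number of long indices is $\operatorname{tr}U\le3m$.

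There are $4m+2$ indices in total, which is a contradiction.
\end{IEEEproof}

\emph{Proof of Theorem \ref{th:main}.} Part 1 reduces the MAS to a descent curve. Part 2 proves (ii) and (iii), and Part 3 completes (i).

\textbf{Part 1.} Variation of constants and \eqref{eq:mix} give
\begin{equation}\label{eq:dis}
\|x_i(t)-x_j(t)\|\le2H\gamma^t\max_l\|x_l(0)-x_1(0)\|+2HK\int_0^t\gamma^{t-r}\max_lb_l(r)\,dr.
\end{equation}
Hence $D(s)\to0$.

Let $\kappa>1$, fix $s<t$, and write $D=D(s)$. By Lemma~\ref{lem:mix}, the weighted average $\bar x=\sum_i\pi_ix_i$ satisfies $\dot{\bar x}=-\sum_i\pi_ib_i\xi_i$. On $[s,t]$ we have $\|x_i-\bar x\|\le D$. So, for every $z$,
\[
\ip{\xi_i}{z-\bar x}\le g_i^+(z)-g_i^+(x_i)+KD\le g_i^+(z)-g_i^+(\bar x)+2KD.
\]
Put $\mu=n\min_i\pi_ib_i$, so that $\mu/n\le\pi_ib_i\le\kappa\mu/n$. Since the $g_i^+$ are nonnegative,
\[
\ip{\dot{\bar x}}{\bar x-z}\le\mu\big(\kappa F(z)-F(\bar x)+2\kappa KD\big)=\mu\big(\kappa G(z)-G(\bar x)\big),
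\]
where
\[
G=F+\frac{2\kappa KD}{\kappa-1}.
\]
Also $\|\dot{\bar x}\|\le\kappa K\mu$. In the time $\tau(r)=\int_s^r\mu$, the average $\bar x$ is therefore a $\kappa$-descent curve $y$ of $G$, of duration $\cT\ge B(s,t)/\kappa$. Moreover,
\begin{equation}\label{eq:agent}
F(x_i(t))\le F(\bar x(t))+KD\le G(y(\cT)).
\end{equation}

\textbf{Part 2.} Integrating \eqref{eq:desc} over $[0,\cT]$ shows that
\[
\min_\tau G(y(\tau))\le\kappa G(z)+\frac{\|y(0)-z\|^2}{2\cT}.
\]
By Lemma~\ref{lem:dim} and \eqref{eq:agent},
\begin{equation}\label{eq:first}
F(x_i(t))\le\kappa\Lambda^{4m+1}\Big(G(z)+\frac{\|\bar x(s)-z\|^2}{2B(s,t)}\Big).
\end{equation}
Let $t\to\infty$, then let $s\to\infty$, and then take the infimum over $z$. This proves (ii) for $\kappa>1$. The case $\kappa=1$ follows by letting $\kappa\downarrow1$.

Under the hypotheses of (iii), the last factor in \eqref{eq:first} is at most $2\kappa\varepsilon$. This gives the first bound in \eqref{eq:main}. For the second, put $Q=1+KR/\varepsilon$. Apply Lemma~\ref{lem:free} to the final portion of $y$ of duration $R^2/(\kappa\varepsilon)\le\cT$, with
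\[
\sigma=\frac{R^2}{\varepsilon}\,Q^{-(\kappa+1)/\kappa}.
\]
Then $R^2/\varepsilon\le\theta_0\le3R^2/\varepsilon$ and $K^2\sigma\le\varepsilon Q^{1-1/\kappa}$. Using $G(z)\le2\kappa\varepsilon$, we get
\[
G(y(\cT))\le3Q^{1-1/\kappa}\Big(2\kappa\varepsilon+\frac\varepsilon2\Big)+\frac\varepsilon2Q^{1-1/\kappa}\le8\kappa\varepsilon Q^{1-1/\kappa}.
\]
Together with \eqref{eq:agent}, this proves (iii).

\textbf{Part 3.} Let $z\in X$ and $\rho_i=\|x_i-z\|^2$. Since $\ip{\xi_i}{x_i-z}\ge0$, we have $\dot\rho\le-L\rho$. Hence $\rho(t)\le\Phi(t,s)\rho(s)$, and
\begin{equation}\label{eq:fejer}
\max_i\|x_i(t)-z\|\ \text{ is non-increasing in }t.
\end{equation}
The states are thus bounded. By (ii), $x_1$ has a cluster point $x^*\in X$. Since $D(s)\to0$, all states tend to $x^*$ along the same sequence of times. Applying \eqref{eq:fejer} with $z=x^*$ proves (i).\QEDA

For feasible systems, the theorem gives an explicit rate.

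\begin{corollary}\label{cor:rate}
In Theorem \ref{th:main}, let $\kappa>1$, $z\in X$ and $\max_i\|x_i(0)-z\|\le R$. Suppose the agents use a common non-increasing gain $b$ with $b(t)B(t)$ bounded. Then, whenever $B(t)\ge1$,
\begin{equation}\label{eq:rate}
F(x_i(t))\le C\min\Big\{\frac{\Lambda^{4m+1}}{B(t)},\ B(t)^{-1/\kappa}\Big\}.
\end{equation}
The constant $C$ depends only on $\kappa,K,R,H,\gamma$ and $b$.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:fejer}, the states stay within distance $R$ of $z$. Choose $s$ with $B(s)=B(t)/2$. We have $B(s)\le b(0)s$ and $B(s)\le2B(s/2)$. So \eqref{eq:dis} gives
\[
D(s)\le C\big(\gamma^{s/2}+b(s/2)\big)\le C/B(s).
\]
Thus $\varepsilon\le C/B(t)$ in \eqref{eq:main}, whose right side is increasing in $\varepsilon$.
\end{IEEEproof}

\begin{remark}
Every gain allowed in \cite{LJW} is covered by the corollary, since $b(t)B(t)\le\int_0^\infty b^2$. So is $b(t)=(t+1)^{-1/2}$, which is not square integrable and gives $F(x_i(t))=O(t^{-1/2})$ in each fixed dimension.

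When $X\ne\emptyset$, Assumption~\ref{as:lip} can be dropped. Indeed, \eqref{eq:fejer} does not use it and confines the states to a ball. Let $K$ be a Lipschitz constant on a larger ball, and replace $g_i^+$ by its infimal convolution with $K\|\cdot\|$. This changes neither its zero set nor its values near the trajectory.
\end{remark}

\begin{remark}
If $F^*=0$ is not attained, (ii) still shows that all violations tend to zero. If $\kappa=1$, it gives $F(x_i(t))\to F^*$ without assuming that a minimizer exists.

The theorem also applies to minimizing a sum of Lipschitz convex costs that are bounded below. Take $g_i$ to be the $i$th cost minus its infimum. Then \eqref{eq:flow} is the ordinary distributed subgradient flow, and \eqref{eq:ratio} bounds its error on unbalanced graphs.
\end{remark}

\section{Sharpness of the main result}\label{sec:sharp}

Integrating \eqref{eq:desc} shows that the time average of the violation is asymptotically at most $\kappa F^*$. We now show that the states themselves can do much worse. Fix $\kappa>1$. All graphs in this section have the form
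\begin{equation}\label{eq:graphs}
a_{ij}(t)=w_j(t)\quad(i\ne j),
\end{equation}
where $w(t)$ is a piecewise constant probability vector with $w_i\le\kappa w_j$ for all $i,j$. All agents use the same non-increasing gain $b$.

\begin{theorem}\label{th:sharp}
The graphs \eqref{eq:graphs} satisfy Assumption \ref{as:graph} and have imbalance at most $\kappa$. For them, \eqref{eq:mix} holds with $H=2$ and $\gamma=1/e$. Moreover:
\begin{enumerate}
\item[(i)] Let $b$ satisfy Assumption \ref{as:gain}, and let $m\ge1$ and $1<\lambda<\kappa$. There are a piecewise linear system in $\R^m$ with $F^*>0$, a graph \eqref{eq:graphs}, and a solution such that
\[
\limsup_{t\to\infty}F(x_i(t))\ge\lambda^mF^*\qquad\text{for all }i.
\]
\item[(ii)] Let $b(t)=a_0/(t+b_0)$ with $a_0,b_0>0$, and let $\omega>1/\kappa$. There are $n$ and $R$ for which the following holds. There is a sequence of feasible piecewise linear systems with $n$ agents and $K=1$, together with graphs \eqref{eq:graphs}, solutions starting within distance $R$ of a feasible point, and times $t_N\to\infty$, such that
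\[
B(t_N)^\omega\min_iF(x_i(t_N))\to\infty.
\]
\end{enumerate}
\end{theorem}

Thus the constant in \eqref{eq:ratio} cannot be smaller than $\kappa^m$. The exponent $1/\kappa$ in \eqref{eq:rate} cannot be increased, even if $C$ is allowed to depend on $n$.

The first lemma reduces the MAS to a single differential inclusion.

\begin{lemma}\label{lem:track}
Consider a graph \eqref{eq:graphs}, and suppose that $[s,t]$ consists of $N$ intervals on which $w$ is constant. Let $\dot y=-b\sum_iw_i\zeta_i$ on $[s,t]$, with $\zeta_i\in\partial g_i^+(y)$. Then
\[
\max_i\|x_i(t)-y(t)\|\le\max_i\|x_i(s)-y(s)\|+N\Big(D(s)+2\sqrt{KD(s)B(s,t)}\Big).
\]
\end{lemma}

\begin{IEEEproof}
On each of the intervals, $\hat x=\sum_iw_ix_i$ satisfies $\dot{\hat x}=-b\sum_iw_i\xi_i$. Since $\ip{\xi_i-\zeta_i}{x_i-y}\ge0$,
\[
\frac{d}{dt}\,\frac12\|\hat x-y\|^2\le b\sum_iw_i\ip{\xi_i-\zeta_i}{x_i-\hat x}\le2KD(s)\,b.
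\]
So $\|\hat x-y\|$ increases by at most $2\sqrt{KD(s)B(s,t)}$ on the interval. Passing from $\hat x$ back to the $x_i$ costs at most $D(s)$. Adding over the intervals proves the claim.
\end{IEEEproof}

The curve $y$ will climb along the edges of a simplex. The shape of the simplex depends on an integer $M\ge1$ and on numbers $\lambda>1$ and $\nu\in(0,1)$ with $\lambda^M<\kappa$. Put
\[
p=1-\frac1M,\qquad\chi=\frac{\kappa(\lambda^M-1)}{\kappa-\lambda^M},\qquad k(r)=\lambda^{-r}\big((1+\chi)p^r-\chi\big)\quad(r\ge0),
\]
with $0^0=1$, so that $k(0)=1$. Call $(M,\lambda,\nu)$ \emph{admissible} if
\begin{align}
1+2\sum_{r\ge1}\nu^rk(r)&>0,\label{eq:A1}\\
\sum_{r=1}^q\Big(\nu^{2r}k(r)+\frac\chi\kappa\lambda^r\Big)&\ge0\qquad\text{for all }q\ge1.\label{eq:A2}
\end{align}

\begin{lemma}\label{lem:adm}
For $1<\lambda<\kappa$, the triple $(1,\lambda,\nu)$ is admissible when $\nu$ is small. For every $\eta>1/(\kappa-1)$, there is an admissible triple with $M\ge2$ and $\nu=\lambda^{-\eta}$.
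\end{lemma}

\begin{IEEEproof}
If $M=1$, then $k(r)=-\chi\lambda^{-r}$ for $r\ge1$. Condition \eqref{eq:A1} holds for small $\nu$, and \eqref{eq:A2} holds term by term when $\nu^2\le1/\kappa$.

Now let $\nu=\lambda^{-\eta}$. For fixed $M$ and $a\in\{1,2\}$, summing the geometric series gives
\[
\lim_{\lambda\downarrow1}\sum_{r\ge1}\nu^{ar}k(r)=M-1-\frac{\kappa M}{(\kappa-1)(1+a\eta)}.
\]
Since $(\kappa-1)(1+\eta)>\kappa$, both limits are positive for large $M$. Fix such an $M$, and take $\lambda$ so close to $1$ that both sums are positive. Then \eqref{eq:A1} holds. The sequence $k(r)$ changes sign only once, from positive to negative. Hence all partial sums of $\sum_{r\ge1}\nu^{2r}k(r)$ are nonnegative, which gives \eqref{eq:A2}.
\end{IEEEproof}

\begin{lemma}\label{lem:climb}
Let $(M,\lambda,\nu)$ be admissible, let $N\ge1$, and put $S=1+\lambda+\dots+\lambda^{M-1}$. There are convex piecewise linear functions $g_1,\dots,g_n$ on $\R^N$, points $v_0,\dots,v_N$, probability vectors $w^0,\dots,w^{N-1}$ whose entries have ratios at most $\kappa$, and numbers $B_0,\dots,B_{N-1}>0$ such that:
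\begin{enumerate}
\item[(a)] $F(v_j)=S\lambda^j/n$ for all $j$.
\item[(b)] For each $j<N$, there are vectors $\zeta_i$ belonging to $\partial g_i^+(y)$ for all $y\in[v_j,v_{j+1}]$, with $-\sum_iw_i^j\zeta_i=(v_{j+1}-v_j)/B_j$.
\item[(c)] $F(x)-F(v_0)\ge c_N\|x-v_0\|$ for all $x$, with some $c_N>0$.
\end{enumerate}
There is also a system on $\R^{N+1}$ that satisfies (a) and (b) and has a feasible point $v_*$ with $\|v_*-v_0\|\le C$.

If $M\ge2$, then in both systems $n$ is independent of $N$, the Lipschitz constants are at most $CN(\lambda/\nu)^N$, and $1/C\le\sum_jB_j\le C$. The constants $C$ do not depend on $N$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: the simplex.} Let $\mathcal P_a(\vartheta)=(1-a^2)/(1-2a\cos\vartheta+a^2)$ be the Poisson kernel. The sequence $\nu^{|r|}k(|r|)$, $r\in\mathbb Z$, has the Fourier series
\[
(1+\chi)\mathcal P_{p\nu/\lambda}(\vartheta)-\chi\mathcal P_{\nu/\lambda}(\vartheta).
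\]
This function is positive at $\vartheta=0$ by \eqref{eq:A1}. The ratio $\mathcal P_a(\vartheta)/\mathcal P_a(0)$ is non-increasing in $a$, so the function is positive everywhere. Hence $\R^N$ has a basis $e_0,\dots,e_{N-1}$ of unit vectors with $\ip{e_i}{e_j}=\nu^{|i-j|}k(|i-j|)$, and
\begin{equation}\label{eq:riesz}
\sum_j\ip{e_j}{x}^2\ge c\|x\|^2\qquad(x\in\R^N),
\end{equation}
with $c$ independent of $N$. Put $d_j=\nu^je_j$, $v_0=0$ and $v_{j+1}=v_j+d_j$. Then
\begin{equation}\label{eq:gram}
\ip{d_i}{d_j}=\nu^{2j}k(j-i)\qquad(i\le j).
\end{equation}
Let $\varphi_0,\dots,\varphi_N$ be the barycentric coordinates of the simplex with vertices $v_0,\dots,v_N$. Each $\ip{\nabla\varphi_i}{d_j}$ is $0$ or $\pm1$, and it is nonzero for at most two values of $j$. Thus \eqref{eq:riesz} gives $\|\nabla\varphi_i\|\le C\nu^{-N}$.

\emph{Step 2: descent along an edge.} For $0\le l<N+M$, define the affine function
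\[
\ell_l=\lambda^l\sum_{i:\ l-M<i\le l}\varphi_i,
\]
where $i$ ranges over $0,\dots,N$. It is nonnegative on the simplex, and $\sum_l\ell_l(v_i)=S\lambda^i$. Fix $j<N$ and put
\[
\Psi_j=\kappa\sum_{l\le j}\ell_l+\sum_{l>j}\ell_l,\qquad\Delta_j=(\kappa-\lambda^M)\lambda^j.
\]
In passing from $v_i$ to $v_{i+1}$, only $\ell_i$ and $\ell_{i+M}$ change. Therefore
\[
\frac{\Psi_j(v_i)-\Psi_j(v_{i+1})}{\Delta_j}=
\begin{cases}
-\chi\lambda^{i-j},&i\le j-M,\\
\lambda^{i-j},&j-M<i\le j,\\
-(\chi/\kappa)\lambda^{i-j},&i>j.
\end{cases}
\]
Consider the affine function
\[
Y_j(x)=\Psi_j(x)-\Psi_j(v_j)+\Delta_j\frac{\ip{d_j}{x-v_j}}{\|d_j\|^2}.
\]
It vanishes at $v_j$ and $v_{j+1}$. By \eqref{eq:gram}, its values at the other vertices are given, for $q\ge1$, by
\begin{align*}
Y_j(v_{j+1+q})&=\Delta_j\sum_{r=1}^q\Big(\frac\chi\kappa\lambda^r+\nu^{2r}k(r)\Big),\\
Y_j(v_{j-q})&=\Delta_j(1+\chi)\sum_{r=1}^q\lambda^{-r}\big(1_{\{r<M\}}-p^r\big).
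\end{align*}
The first expression is nonnegative by \eqref{eq:A2}. The second is zero if $M=1$. If $M\ge2$, the partial sums of $1_{\{r<M\}}-p^r$ are nonnegative because $\sum_{r\ge1}p^r=M-1$, and the first of them is $1/M$. Summation by parts then gives
\begin{equation}\label{eq:slack}
Y_j(v_i)\ge\Delta_j(\lambda^{-1}-\lambda^{-2})/M\qquad(i<j,\ M\ge2).
\end{equation}

\emph{Step 3: the agents.} If $M=1$, put $P=N+1$. If $M\ge2$, choose $P>M$, independently of $N$, so large that
\begin{equation}\label{eq:period}
(\kappa-1)S\lambda^{M-P}\le(\kappa-\lambda^M)(\lambda^{-1}-\lambda^{-2})/M.
\end{equation}
Let $n=P+1$. With $W>S\lambda^N$ to be fixed below, define
\[
g_i=\sum_{l\equiv i-1\ (\mathrm{mod}\ P)}\ell_l\quad(1\le i\le P),\qquad g_n=W\sum_{i=0}^N\varphi_i^-.
\]
Property (a) is immediate. For every $x$,
\[
nF(x)\ge S+\sum_{i=0}^N\big(S(\lambda^i-1)\varphi_i(x)+W\varphi_i^-(x)\big).
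\]
The term with $i=0$ is nonnegative, and each other term is at least a positive multiple of $|\varphi_i(x)|$. This proves (c).

For edge $j$, give weight $1$ to agent $n$ and to the agents associated with the residues $j+1,\dots,j+M$. Give weight $\kappa$ to all other agents. The total weight is $Z=\kappa(P-M)+M+1$, and $w^j$ is the weight vector divided by $Z$.

Let $\widehat\Psi_j$ be the sum of $g_1,\dots,g_P$ with these unnormalized weights. Compared with $\Psi_j$, the coefficient of $\ell_l$ can rise only if $l>j+M$, and can fall only if $l\le j+M-P$. All these $\ell_l$ vanish at $v_j$ and $v_{j+1}$. If $M=1$, no coefficient falls. If $M\ge2$, the decrease affects only vertices $v_i$ with $i\le j+M-P$, and there it is at most $(\kappa-1)S\lambda^{j+M-P}$. By \eqref{eq:slack} and \eqref{eq:period}, the affine function
\[
\widehat Y_j=Y_j+\widehat\Psi_j-\Psi_j
\]
is therefore nonnegative at every vertex. It vanishes on $[v_j,v_{j+1}]$, and the formulas above bound its vertex values by $C\lambda^N$. Fix $W=C\lambda^N$ larger than these values and larger than $S\lambda^N$.

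We have $\widehat Y_j=\sum_i\widehat Y_j(v_i)\varphi_i$. Hence $g_n\ge-\widehat Y_j$ everywhere, with equality on the edge. So $\zeta_n=-\nabla\widehat Y_j$ is a subgradient of $g_n^+=g_n$ along the edge. For $i\le P$, the function $g_i$ is affine and nonnegative on the edge, so we may take $\zeta_i=\nabla g_i$. Then
\[
Z\sum_iw_i^j\zeta_i=\nabla\widehat\Psi_j-\nabla\widehat Y_j=-\Delta_j\frac{d_j}{\|d_j\|^2}.
\]
This proves (b) with $B_j=Z\nu^{2j}/\Delta_j$. The stated bounds on $\sum_jB_j$ and on the Lipschitz constants follow.

\emph{Step 4: the feasible version.} Define $a\in\R^N$ by
\[
\ip{e_j}{a}=\nu^j\Big(\sum_{r=1}^jk(r)+\frac{\Psi_j(v_j)}{\Delta_j}\Big),\qquad0\le j<N.
\]
Here $\Psi_j(v_j)/\Delta_j=(S+\kappa-1)/(\kappa-\lambda^M)$, and $k$ is absolutely summable. So \eqref{eq:riesz} gives $\|a\|\le C$.

Identify $\R^N$ with $\R^N\times\{0\}$ and put $v_*=(a,1)$. In all the definitions above, replace $\varphi_i(x)$ by $\varphi_i(x)-h\varphi_i(a)$, a function of $(x,h)\in\R^{N+1}$. These are the barycentric coordinates of $v_0,\dots,v_N$ in the simplex with the extra vertex $v_*$. Their gradients still have norm at most $C\nu^{-N}$.

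All $g_i$ vanish at $v_*$, so this point is feasible. The choice of $a$ and \eqref{eq:gram} give $\widehat Y_j(v_*)=0$. Hence the identity $\widehat Y_j=\sum_{i=0}^N\widehat Y_j(v_i)\varphi_i$ persists, and the proofs of (a) and (b) are unchanged.
\end{IEEEproof}

\emph{Proof of Theorem \ref{th:sharp}.} A graph \eqref{eq:graphs} has $L=I-\mathbf 1w^T$ and weights between $1/(\kappa n)$ and $1$. Direct differentiation shows that
\[
\Phi(t,s)=e^{-(t-s)}I+\mathbf 1\int_s^te^{-(r-s)}w(r)^T\,dr.
\]
Thus $\pi(s)=\int_s^\infty e^{-(r-s)}w(r)\,dr$, whose entries have ratios at most $\kappa$. The same formula gives \eqref{eq:mix} with $H=2$ and $\gamma=1/e$.

By a \emph{climb} we mean a time interval on which $w$ takes the values $w^0,\dots,w^{N-1}$ in order, keeping $w^j$ until $\int b$ has grown by $B_j$. By Lemma~\ref{lem:climb}(b), the inclusion in Lemma~\ref{lem:track} has a solution $y$ that moves from $v_0$ to $v_N$ during a climb.

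\textbf{Part 1.} To prove (i), use Lemmas \ref{lem:adm} and \ref{lem:climb} with $M=1$ and $N=m$. Then $F^*=F(v_0)>0$ and $F(v_N)=\lambda^mF^*$. We build the graph in rounds $q=1,2,\dots$.

In round $q$, first keep $w=\mathbf 1/n$ until all states are within distance $1/q$ of $v_0$. This happens in finite time. Otherwise the graph would stay balanced forever, and Theorem~\ref{th:main}(ii) with $\kappa=1$, together with Lemma~\ref{lem:climb}(c), would give $x_i\to v_0$. Then perform one climb.

Each climb uses the same amount of gain, so the rounds exhaust $[0,\infty)$. Since $D(s)\to0$, Lemma~\ref{lem:track} shows that the states at the end of round $q$ tend to $v_N$ as $q\to\infty$. This proves (i).

\textbf{Part 2.} To prove (ii), we may assume $\omega<1$. Since $\omega>1/\kappa$, we can choose $\eta>1/(\kappa-1)$ with $(1+\eta)(1-\omega)<1$. Take the triple with $M\ge2$ from Lemma~\ref{lem:adm} and the feasible system from Lemma~\ref{lem:climb}. Let $K_N=CN\lambda^{(1+\eta)N}$ bound its Lipschitz constants.

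We normalize this system and add a scalar variable $u$, which makes the agents wait until the gain is small:
\[
\tilde g_i(x,u)=\max\{g_i(x)/K_N,\ u/N^2\}.
\]
These functions are $1$-Lipschitz, and $(v_*,0)$ is feasible. Let $\widetilde F$ be their mean violation. Put
\[
s=K_N^4,\qquad u_1=N^2\max_ig_i(v_0)/K_N=O(N^2/K_N).
\]
Start every agent at $(v_0,\,u_1+B(s)/N^2)$. Since $B(s)=O(N)$, this point is at bounded distance from $(v_*,0)$.

On $[0,s]$, use uniform weights. The agents move together with $\dot u=-b/N^2$ and reach $(v_0,u_1)$ at time $s$. From then on,
\[
\frac{d}{dt}(x_i-x_j)=-(x_i-x_j)-b(\xi_i-\xi_j).
\]
Hence $D(s)\le2b(s)=O(K_N^{-4})$.

At time $s$, start a climb with each $B_j$ multiplied by $K_N$. Let $t_N$ be its final time, and use uniform weights afterwards. Then $cK_N\le B(t_N)\le CK_N$. If $\zeta_i\in\partial g_i^+(y)$, then $(\zeta_i/K_N,0)\in\partial\tilde g_i^+(y,0)$. So Lemma~\ref{lem:track} applies to the curve $(y,0)$. It places all states at time $t_N$ within distance
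\[
u_1+O\big(NK_N^{-3/2}\big)=O(N^2/K_N)
\]
of $(v_N,0)$. Since $\widetilde F(v_N,0)=S\lambda^N/(nK_N)$ and $n$ is fixed, for large $N$ we obtain
\[
B(t_N)^\omega\,\widetilde F(x_i(t_N))\ge c\lambda^NK_N^{\omega-1}\ge cN^{\omega-1}\lambda^{N(1-(1+\eta)(1-\omega))}.
\]
The right side tends to infinity.\QEDA

\begin{remark}
For $1<\kappa\le2$ we have $\Lambda\le\kappa^6$. The best constant in \eqref{eq:ratio} then lies between $\kappa^m$ and $\kappa^{24m+7}$. Hence the violation stays within a dimension-independent factor of $F^*$, for all systems and graphs, exactly when $\kappa-1=O(1/m)$.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}
Let $\kappa=2$ and $m=2$. The admissible triple $(1,3/2,1/4)$ gives the triangle
\[
v_0=(0,0),\qquad v_1=(1,0),\qquad v_2=\big(11/12,\ \sqrt2/6\big).
\]
In its barycentric coordinates, four agents hold
\[
g_1=\varphi_0,\qquad g_2=\tfrac32\varphi_1,\qquad g_3=\tfrac94\varphi_2,\qquad g_4=3(\varphi_0^-+\varphi_1^-+\varphi_2^-).
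\]
Weights proportional to $(2,1,2,1)$ carry the agents from $v_0$ to $v_1$, and weights proportional to $(2,2,1,1)$ carry them on to $v_2$. There $F=\frac94F^*$.

By contrast, any minimizer of a fixed weighted sum with ratios at most $2$ has $F\le2F^*$. Switching thus leads the agents to a point that no such fixed weighting selects. In dimension $20$, the same triple gives a factor $(3/2)^{20}>3000$.
\end{example}

\begin{example}
Imbalance can also come from the gains alone. Take the fixed undirected graph $a_{ij}=1/n$ and the gains $b_i(t)=nw_i(t)b(t)$, with $w$ as in \eqref{eq:graphs}. The ordinary average of the states satisfies the equation for $\hat x$ in Lemma~\ref{lem:track}, and the disagreement estimates change by at most the factor $\kappa$. Both lower bounds therefore carry over.

For $b(t)=a_0/(t+b_0)$ and gains that differ by at most a factor of two, the dimension-free rate is $(\log t)^{-1/2}$, and the exponent $1/2$ is optimal.
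\end{example}

\section{Conclusion}\label{sec:con}

We have extended the convergence theorem of \cite{LJW} to unbalanced graphs, unequal gains and infeasible systems, with explicit bounds on the violation at each agent's state. An imbalance $\kappa$ multiplies the limiting violation by a factor that is exponential in the dimension in the worst case. For feasible systems, it makes the optimal dimension-free exponent equal to $1/\kappa$. The exact base of the exponential remains open. So does the optimal exponent for a prescribed number of agents, since $n$ depends on $\omega$ in Theorem~\ref{th:sharp}(ii).

\end{document}
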